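# Exact Marginal MAP on Structured Circuits of Bounded Multiplicity, with Exponents Optimal under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal MAP takes a single pass on a probabilistic circuit that is deterministic with respect to the query variables, and it is NP-hard in general. We determine the cost of relaxing determinism in smooth, structured-decomposable circuits over Boolean variables. A circuit has *multiplicity* at most $k$ if no query state activates more than $k$ paths from the root to any one query variable. For circuits with $n$ query variables and width $W$, we show that pruning solves marginal MAP exactly in time $n^{O(k2^k\log W)}$, times a polynomial in the input length. The bound holds at every depth and for arbitrary nonnegative rational parameters. For a mixture of $k$ deterministic circuits with a common vtree, the exponent drops to $O(k^2\log W)$. Under the Exponential Time Hypothesis (ETH), both exponents are optimal up to a universal constant factor, for all $k\ge2$ and $W\ge k^4$. In particular, under ETH, summing out $h\geq 1$ variables of a deterministic structured circuit of width $W\ge16^h$ leads to the exponent $\Theta(4^h\log W)$.

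## 1 INTRODUCTION

Probabilistic circuits (PCs) owe their tractability to structural properties. For marginal MAP, which maximizes over query variables $\mathbf Q$ and sums out the hidden ones, the standard property is $\mathbf Q$-determinism (Oztok et al., 2016; Choi et al., 2020). This property is fragile. It can be destroyed by hiding a single variable or by forming an ensemble of two circuits. Without it, the problem is NP-hard even at constant width (de Campos, 2011), and hard to approximate on general circuits (Conaty et al., 2017; Mei et al., 2018).

Choi, Friedman, and Van den Broeck (2022) showed that many instances can nevertheless be solved without search. Their solver exploits those sum nodes that are $\mathbf Q$-deterministic, and alternates between splitting the circuit and pruning it. On learned structured circuits, pruning often offsets the growth caused by splitting, although the worst-case bound is exponential. Their work leads to a basic question: *how much non-determinism can pruning provably absorb, and could any other method do better?*

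We answer this question for structured circuits over Boolean variables, in terms of one parameter. The *multiplicity* counts the paths to a single query variable in the sub-circuit activated by a query state. It is at most one under $\mathbf Q$-determinism. Already at multiplicity two, a circuit can have arbitrarily many non-deterministic sums, and a state can have exponentially many parse trees.

We give a pruning algorithm that runs in polynomial time for every fixed multiplicity and width. Assuming ETH, the degree of this polynomial is optimal among all algorithms, up to a universal constant factor:

| Structured circuits of width $W$ | Exponent achieved | Optimal under ETH for |
|---|---|---|
| Multiplicity at most $k$ | $O(k2^k\log W)$ | $k\ge2,\ W\ge k^4$ |
| Mixture of $k$ deterministic circuits, common vtree | $O(k^2\log W)$ | $k\ge2,\ W\ge k^4$ |
| Deterministic, with $h$ hidden variables | $O(4^h\log W)$ | $h\ge1,\ W\ge16^h$ |

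The pruning rule itself has precedents. De Campos (2011) propagates undominated vectors, Dymetman (2013) uses convex domination in weighted automata, and Pachter and Sturmfels (2004) propagate polytopes through graphical models. Our contribution is to apply the rule to short tuples of circuit nodes and to bound what survives. The guarantee is structural. It is thus different in kind from approximation schemes (de Campos, 2011) and probably approximately correct inference (Shorvon et al., 2026).

The closest bounds come from parametric optimization. Mixtures of a fixed number of fully factorized distributions can be handled by zonotope enumeration (Onn and Rothblum, 2004). For two components on a chain, our upper bound is essentially that of Gusfield (1980), which Nikolova et al. (2006) used to maximize quasi-convex objectives over paths. For more parameters, Gajjar and Radhakrishnan (2019) and Barth et al. (2022) give quasi-polynomial bounds on the number of optimal paths. Hrubeš and Yehudayoff (2021) bound the planar shadows of monotone formulas linearly in the formula size.

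We need a bound that stays polynomial in every fixed dimension and that survives nested mixtures. It rests on a selection lemma related to Weibel's (2012) theorem on Minkowski sums, applied to several subproblems at once. Our lower bounds use separated numerical scales, in the spirit of Carstensen (1983) and Mulmuley and Shah (2001). Those works construct many breakpoints, whereas we obtain running-time lower bounds under ETH.

## 2 BACKGROUND

All variables are Boolean, and $\log$ has base two. Inequalities and logarithms of vectors are taken coordinatewise. The length of the input in bits is $L$.

### 2.1 Marginal MAP

Let the variables be partitioned into query, evidence, and hidden variables $\mathbf Q,\mathbf E,\mathbf H$. Given a possibly unnormalized distribution $p$ and evidence $\boldsymbol e$, marginal MAP asks for a state in

$$\arg\max_{\boldsymbol q}\ \sum_{\boldsymbol h}p(\boldsymbol q,\boldsymbol h,\boldsymbol e).$$

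We write $n=|\mathbf Q|$ and assume $n\ge2$.

### 2.2 Probabilistic Circuits

A *vtree* is a full binary tree whose leaves are the variables. We use the usual layered form of smooth, structured-decomposable circuits, in which each sum node is grouped with the products below it.

**Definition 1.** A *structured PC* of *width* at most $W$ has at most $W$ *units* at each vtree node. A unit at a leaf is a nonnegative rational-valued function of that variable. A unit $u$ at an inner node with children $v',v''$ computes

$$u=\sum_{(u',u'')\in\mathsf{ch}(u)}\theta_{u,u',u''}\;u'\,u'',$$

where $u'$ and $u''$ are units at $v'$ and $v''$, and the parameters are positive rationals. The pairs in $\mathsf{ch}(u)$ are the *edges* of $u$. One unit at the root gives the output $\mathcal C$. We always take $W\ge2$.

An edge is *active* for an assignment if both of its units are positive. The circuit is *deterministic* if every complete assignment activates at most one edge of each unit.

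Evidence and hidden variables can be removed in polynomial time (cf. Mei et al., 2018). Their leaf units become constants, by evaluation or by summation. A layer with one constant side becomes a linear map, which we compose with the layer below. This *folding* gives a structured PC over $\mathbf Q$ and does not increase the width. Unless stated otherwise, circuits are folded.

An *active path* starts at the output unit. At each step it takes an active edge and moves to one of the two units of that edge.

**Definition 2.** The *multiplicity* of $\mathcal C$ is the maximum, over states $\boldsymbol q$ and variables $X\in\mathbf Q$, of the number of active paths ending at a leaf unit of $X$.

Every active path of a folded circuit comes from an active path of the original. Hence a $\mathbf Q$-deterministic circuit folds to multiplicity at most one. Likewise, a deterministic circuit with $h$ hidden variables gives a sum of $2^h$ circuits of multiplicity at most one, with one summand for each hidden state.

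If the deterministic units are marked, one feedforward pass bounds the multiplicity. Give each leaf unit the value 1, and each edge the larger value of its two units. Then take the maximum over the edges of a marked unit, and the sum over the edges of any other unit.

## 3 PRUNING CIRCUITS OF BOUNDED MULTIPLICITY

### 3.1 Motivation

Two facts shape the algorithm.

**(i):** Restoring determinism while preserving the distribution can be exponentially expensive, even at multiplicity two. Consider $1+\prod_i t_i^{x_i}$ with algebraically independent positive reals $t_i$. The polynomials $1+\prod_{i\in S}t_i$ for $S\neq\emptyset$ are distinct irreducibles, so the function takes $2^n-1$ multiplicatively independent values. Every positive value of a deterministic circuit is a product of its parameters. Such a circuit therefore needs at least $2^n-1$ parameters.

**(ii):** Under any one state, at most $k$ active paths reach a given vtree node. The variables below that node contribute to the output through at most $k$ numbers, which enter linearly and with positive coefficients. We can therefore split on which units are reached, and discard every partial state that is not needed to maximize a positive linear combination of their values.

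### 3.2 Value Sets

**Definition.** Fix $k$. A *tuple* $\tau=(u_1,\dots,u_j)$ lists $1\le j\le k$ units at one vtree node, with repetition allowed.

At an inner node, a *branching* of $\tau$ chooses nonempty sets $S_i\subseteq\mathsf{ch}(u_i)$ of total size $j'\le k$. Listing the chosen edges set by set gives two tuples $\tau',\tau''$ of length $j'$ at the children. It also gives a bilinear map

$$\beta(y,z)_i=\sum_{e\in S_i}\theta_e\,y_e\,z_e\qquad(i=1,\dots,j),$$

where $e$ refers to a position in the list.

The *value set* $P(\tau)\subset\mathbb R^j_{>0}$ is defined from the bottom up. At a leaf, it consists of those vectors $(u_1(x),\dots,u_j(x))$, for $x\in\{0,1\}$, whose entries are all positive. At an inner node,

$$P(\tau)=\bigcup_{\text{branchings of }\tau}\{\beta(y,z):y\in P(\tau'),\ z\in P(\tau'')\}.\tag{1}$$

Each point carries a partial state from which it was derived. A tuple has at most $(2W^2)^k$ branchings.

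**The pruning rule.** For a finite set $P$, let $\mathsf{top}(P)$ contain the points that are the unique maximizer over $P$ of $\langle\pi,\cdot\rangle$ for some $\pi>0$. A point $y$ passes this test exactly when the linear system

$$\pi\ge\mathbf 1,\qquad\langle\pi,y-z\rangle\ge1\quad(z\in P\setminus\{y\})$$

is feasible.

**Proposition 1.** *Evaluating (1) and pruning after every step yields $\mathsf{top}(P(\tau))$ for every tuple. If $\mathcal C\not\equiv0$ has multiplicity at most $k$, the point retained for the output unit carries a marginal MAP state.*

**Pruning example.** Suppose two units are products over $X_1$ and $X_2$. Their factors take the value pairs $(4,1)$ and $(1,2)$ on $X_1$, and $(2,1)$ and $(1,4)$ on $X_2$. The four partial states give $(8,1)$, $(4,4)$, $(2,2)$, and $(1,8)$. The two middle points lie below the average of the other two, so both are pruned. Note that no single point dominates $(4,4)$.

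**What survives.** A product can multiply the sizes of two lists, and the vtree can have depth $n-1$. The next proposition shows that the lists nevertheless stay small.

**Proposition 2.** *Every tuple satisfies $|\mathsf{top}(P(\tau))|\le n^{O(k2^k\log W)}$. Suppose instead that the tuples take one unit from each of at most $k$ circuits of width $W$ with a common vtree, and that branchings choose one edge per unit. Then the bound is $n^{O(k^2\log W)}$.*

Both propositions are proved in Appendix A. The idea behind the second is as follows. After taking logarithms, products become Minkowski sums. When many subproblems are optimized along directions drawn from a common $r$-dimensional space, the answers to some $r$ of them determine all the others. So only $r$ subproblems need to be followed through a balanced version of the circuit. Each level of mixing at most doubles $r$.

## 4 EXACT MARGINAL MAP SOLVER

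Algorithm 1 combines the two steps. It uses exact rational arithmetic. Logarithms and balancing appear only in the analysis.

> **Algorithm 1** $\;\text{Tuple-Solve}(\mathcal C,k)$
>
> **Input:** a folded structured PC of multiplicity at most $k$
> **Output:** a marginal MAP state
>
> 1. For each tuple $\tau$ at a leaf, set $K(\tau)\leftarrow\mathsf{top}(P(\tau))$.
> 2. For each inner vtree node in feedforward order, and each tuple $\tau$ at it:
>    - collect $\beta(y,z)$ over all branchings of $\tau$ and all $y\in K(\tau')$, $z\in K(\tau'')$, joining the states carried by $y$ and $z$;
>    - let $K(\tau)$ be the $\mathsf{top}$ of this collection.
> 3. Return the state stored for the output unit, or any state if its list is empty.

**Theorem 1.** *Marginal MAP can be solved exactly*

*(a) in time $n^{O(k2^k\log W)}L^{O(1)}$ on structured PCs of width at most $W$ and multiplicity at most $k$;*

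*(b) in time $n^{O(k^2\log W)}L^{O(1)}$ on sums of at most $k$ structured PCs with a common vtree, each of width at most $W$ and multiplicity at most one.*

*The implied constants are universal.*

*Proof.* Every computed coordinate is a sum of distinct monomials, each a product of distinct input parameters, leaf values included. It therefore has $O(L)$ bits. There are $nW^{O(k)}$ tuples and branchings, and pruning takes polynomial time in the number of candidates. Part (a) now follows from Propositions 1 and 2.

For (b), take each nonempty subset of the components. Compute the list for the tuple of their output units, choosing one edge per unit in every branching. Among all retained points, return one with the largest coordinate sum. That sum never exceeds the value of the state carried by the point. Conversely, for the subset of components that are positive at an optimal state, the vector of their values belongs to the value set. Pruning preserves the largest coordinate sum, so the returned state is optimal. The second bound of Proposition 2 gives the running time. ∎

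Part (b) covers, for example, the most probable explanation in ensembles of deterministic circuits with shared structure (Dang et al., 2020).

## 5 MATCHING LOWER BOUNDS

The Partition problem asks whether given integers $w_1,\dots,w_N$ have a signed sum equal to zero. ETH, the sparsification lemma (Impagliazzo et al., 2001), and the textbook reduction from 3-SAT give the following fact. There is a $\delta>0$ such that Partition on $N$ integers of $O(N)$ bits has no $O(2^{\delta N})$-time algorithm.

**Proposition 3.** *Let $k\ge2$ and $m,b\ge1$. In time polynomial in its length and in $2^{k+m+b}$, a Partition instance with $N$ integers reduces to marginal MAP on*

*(a) a structured PC of multiplicity at most $k$ and width at most $2k4^b$, provided $N\le2^{k-2}(k-1)bm$;*

*(b) a sum of at most $k$ deterministic PCs with a common vtree, each of width at most $4^b$, provided $N\le\lfloor k/2\rfloor^2bm$.*

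The proof is in Appendix B. A mixture of two nearly equal components contributes the square of a linear form to the objective. One such square can force many distant copies of $m$ digits to agree. A narrow circuit can then evaluate all pairwise interactions of the digits on different copies.

**Theorem 2.** *Assume ETH. There is a $\gamma>0$ such that, for all fixed $k\ge2$ and $W\ge k^4$, problem (a) of Theorem 1 has no $O(L^{\gamma k2^k\log W})$-time algorithm, and problem (b) has no $O(L^{\gamma k^2\log W})$-time algorithm.*

*Proof.* Let $\kappa=k2^k\log W$ in case (a), and $\kappa=k^2\log W$ in case (b). Put $b=\lfloor\frac14\log W\rfloor$. Then $b\ge\frac18\log W$ and $2k4^b\le W$. In both cases Proposition 3 applies with $m=\lceil72N/\kappa\rceil$. For fixed $k$ and $W$, its running time and output length are $O(2^{c_0m})$, where $c_0$ is universal.

Set $\gamma=\delta/(72c_0)$. If $\gamma\kappa\ge1$, an $O(L^{\gamma\kappa})$-time algorithm would solve Partition in time $O(2^{\delta N})$. If $\gamma\kappa<1$, it could not even write its output on fully factorized circuits of length $O(n\log n)$. ∎

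**Corollary 1.** *On deterministic structured PCs of width $W$ with $h\ge1$ hidden variables, marginal MAP takes time $n^{O(4^h\log W)}L^{O(1)}$. Under ETH, the exponent is optimal up to a universal constant factor for all fixed $h$ and $W\ge16^h$. With one hidden variable and unrestricted width, the problem is solvable in time $L^{O(\log L)}$ but, under ETH, not in time $L^{o(\log L)}$.*

*Proof.* The upper bounds follow from Theorem 1(b) with $k=2^h$. For the lower bounds, place a decision tree on $h$ hidden variables above the components in Proposition 3(b). The result is deterministic and has width at most $k4^b$, so the proof of Theorem 2 applies. For the last claim, take $k=2$ and $m=b=\lceil\sqrt N\rceil$, which gives $L=2^{O(\sqrt N)}$. ∎

**The role of the common vtree.** Without this assumption, the problem is NP-hard for two deterministic components of constant width. The argument is standard (cf. Fortune et al., 1978). Give every occurrence of a variable in a CNF its own copy. One component checks the clauses. The other, using a different order, checks that the copies agree. Their sum attains 2 exactly when the CNF is satisfiable.

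## 6 CONCLUSION

On structured circuits of fixed width, $\mathbf Q$-determinism is the first level of a hierarchy of polynomial-time classes for exact marginal MAP. One pruning rule solves every level. Under ETH, its exponent is optimal up to a constant factor whenever $k\ge2$ and $W\ge k^4$. The location of the non-determinism matters: $k$ paths created at the root cost a factor $k^2$ in the exponent, whereas $k$ paths created by nested mixtures cost $k2^k$. These are worst-case results, and we have not evaluated the solver experimentally.

---

# Supplementary Material

## A Analysis of Pruning

### A.1 Proof of Proposition 1

For a finite nonempty set $P\subset\mathbb R^j$, let $\mathsf{down}(P)=\operatorname{conv}(P)-\mathbb R^j_{\ge0}$. This is a pointed polyhedron. A linear functional can have a unique maximizer on it only if all its coefficients are positive. Hence its vertices are exactly $\mathsf{top}(P)$, and $\mathsf{down}(P)=\mathsf{down}(\mathsf{top}(P))$.

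Suppose that $y\le\sum_s\alpha_sy_s$ and $z\le\sum_t\alpha'_tz_t$, where the right sides are convex combinations and all vectors are nonnegative. Since $\beta$ is bilinear with nonnegative coefficients,

$$\beta(y,z)\le\sum_{s,t}\alpha_s\alpha'_t\,\beta(y_s,z_t).$$

Thus pruning the arguments in (1) changes neither $\mathsf{down}$ nor $\mathsf{top}$ of the result. The first claim follows by induction.

A second induction shows that a point $y\in P(\tau)$ carrying a state $\boldsymbol x$ satisfies $y_i\le u_i(\boldsymbol x)$, because branchings only omit nonnegative terms.

Conversely, let $\mathcal C(\boldsymbol q)>0$. Start from the output unit and always choose all active edges. The entries of the tuple at a vtree node $v$ then correspond to the active paths ending at $v$. Each of these paths extends to any fixed variable below $v$, so there are at most $k$ of them. The choices are therefore valid branchings, and they derive the exact value $\mathcal C(\boldsymbol q)$.

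It follows that the largest point for the output unit is $\max\mathcal C$, and that the state it carries attains this value. ∎

### A.2 Proof of Proposition 2

We describe the logarithms of value sets by formulas. A *formula* is a tree that computes a finite set of vectors. Its leaves are single points or the empty set. Its *binary gates* are union and Minkowski sum. Its unary *merge gates* replace two specified coordinates $a,a'$ of every point by the single coordinate $\ln(e^a+e^{a'})$.

A formula has *nesting* at most $t$ if no root-to-leaf path contains more than $t$ merges. It has *span* at most $D$ if no such path contains more than $D$ consecutive binary gates.

**Lemma 1.** *For a tuple $\tau$ of length $j$, the set $\ln P(\tau)$ has a formula of nesting at most $k-j$ and span $O(k\log W\log n)$. In the second setting of Proposition 2, it has a formula of the same span without merges.*

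**Lemma 2.** *If $F\subset\mathbb R^j$ has a formula of nesting at most $t$ and span at most $D$, then*

$$|\mathsf{top}(F)|\le8^{\,jD(2^{t+1}-1)}.$$

We first deduce the proposition, and then prove the lemmas.

*Proof of Proposition 2.* Let $y$ uniquely maximize $\langle\pi,\cdot\rangle$ over $P(\tau)$, with $\pi>0$. For every other point $z$,

$$\sum_i\pi_iy_i(\ln z_i-\ln y_i)\le\sum_i\pi_i(z_i-y_i)<0.$$

Hence $\ln y\in\mathsf{top}(\ln P(\tau))$. Now apply the two lemmas with $D=O(k\log W\log n)$. Since $j2^{k-j+1}\le2^k$, there are at most $8^{2^kD}$ points in general. Without merges there are at most $8^{kD}$. ∎

*Proof of Lemma 1.* We use the balancing method of Brent (1974). Finite subsets of $\mathbb R^j$ form a commutative semiring under union and Minkowski sum, with zero $\emptyset$ and identity $\{0\}$.

In logarithmic coordinates, a branching of total size $j'$ contributes the set obtained by applying $j'-j$ merges to

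$$\ln P(\tau')+\ln P(\tau'')+\{\ln\theta\}.\tag{2}$$

When $j'>j$, call this contribution an *atom*. Single points and $\emptyset$ are also atoms. We show that $\ln P(\tau)$ has a merge-free formula over atoms of depth $D_0=O(k\log W\log n)$. Expanding the atoms by (2), with downward induction on $j$, then gives nesting at most $k-j$ and span at most $D_0+2$.

For each vtree node $v$, let $p_v$ be the vector of the sets $\ln P(\tau)$ over the tuples of length $j$ at $v$, with one extra entry $\{0\}$. It has at most $V=W^k+1$ entries. At an inner node,

$$p_v=B_v(p_{v'},p_{v''})$$

for a map $B_v$ that is bilinear over the semiring. The contributions with $j'>j$ enter as coefficients of the product of the two extra entries. Every coefficient of $B_v$, and every entry at a leaf, is a union of at most $(2W^2)^k$ atoms. It therefore has depth $O(k\log W)$.

Let $T_v$ be the set of vtree nodes in the subtree of $v$. For $w\in T_v$, let $M_{v,w}$ be the matrix of the linear map that sends $p_w$ to $p_v$ when the vectors off the path from $v$ to $w$ are fixed. In particular, $M_{v,v}$ is the identity. Assign size $|T_v|$ to $p_v$, and size $|T_v\setminus T_w|$ to $M_{v,w}$.

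For a vector of size $s>1$, take the deepest node $z$ with $|T_z|>s/2$. Then

$$p_v=M_{v,z}\,B_z(p_{z'},p_{z''}),$$

and the matrix and both vectors on the right have size at most $s/2$.

For a matrix of size $s>0$, take the deepest $z$ on the path from $v$ to $w$ with $|T_z\setminus T_w|>s/2$. Say $w\in T_{z'}$; the other case is symmetric. Then

$$M_{v,w}=M_{v,z}\,B_z(M_{z',w}\,\cdot\,,\ p_{z''}).$$

Both matrices on the right have size at most $s/2$, and the vector has size at most $s$.

In either identity, each entry is a union of at most $V^3$ Minkowski sums of four terms. This adds depth $O(k\log W)$. All sizes halve within two applications, which gives the bound on $D_0$.

In the second setting we use only the permitted tuples and branchings. The same bound $V$ holds, and no merges occur. ∎

To prove Lemma 2 we count the solutions of several problems together. A *system of rank $r$* consists of finite sets $F_1,\dots,F_s$ and linear maps $A_i$ from $\mathbb R^r$ to the space containing $F_i$. A list $(y_1,\dots,y_s)$ is an *outcome* if there is a single $\lambda\in\mathbb R^r$ such that, for all $i$,

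$$A_i\lambda>0\quad\text{and}\quad y_i\text{ is the unique maximizer of }\langle A_i\lambda,\cdot\rangle\text{ over }F_i.$$

**Lemma 3 (Selection).** *If $s\ge r$, the number of outcomes is at most the sum, over all index sets $I$ of size $r$, of the number of outcomes of the subsystem indexed by $I$.*

*Proof.* Given an outcome, consider the constraints

$$\langle A_i\lambda,\ y_i-z\rangle\ge1\qquad(1\le i\le s,\ z\in F_i\setminus\{y_i\}).$$

They are feasible, because a witness $\lambda$ can be scaled up. Let $\lambda^\star$ be their unique solution of minimum Euclidean norm. By the optimality conditions, $\lambda^\star$ is a nonnegative combination of the normals of tight constraints. By Carathéodory's theorem for cones, at most $r$ normals suffice. Choose a set $I$ of size $r$ that contains their indices $i$.

The same optimality conditions show that $\lambda^\star$ is also the minimum-norm solution of the constraints with $i\in I$. Thus $I$ and $(y_i)_{i\in I}$ determine $\lambda^\star$. In turn, $\lambda^\star$ determines every $y_i$, as the unique maximizer of $\langle A_i\lambda^\star,\cdot\rangle$. Finally, $(y_i)_{i\in I}$ is an outcome of the subsystem, with the original witness. This gives the required injection. ∎

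*Proof of Lemma 2.* Consider systems of rank $r$ with at most $r$ sets. Each set is given by a formula of span at most $D$ and nesting at most $t$, in which every path from the root passes at most $d$ binary gates before its first merge or leaf. Let $G(r,d,t)$ be the supremum of their numbers of outcomes. Clearly $G(r,0,0)\le1$.

**Binary gates.** Let $d\ge1$, and fix an outcome. For every formula whose root is a union, keep an operand that contains $y_i$. There are at most $2^r$ ways to make these choices.

For every formula whose root is a Minkowski sum, keep both operands, each with the map $A_i$. A functional with a unique maximizer on a Minkowski sum has a unique maximizer on each operand, and these two points add up to $y_i$.

The original outcome is thus determined by an outcome of one of at most $2^r$ systems, each with at most $2r$ sets. Lemma 3 gives

$$G(r,d,t)\le2^r\binom{2r}{r}G(r,d-1,t)\le8^r\,G(r,d-1,t).\tag{3}$$

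**Merge gates.** Let $d=0$ and $t\ge1$. An empty set allows no outcomes, and single points can be dropped. So assume that each $F_i=\mu_i(F_i')$, where $\mu_i$ is a merge.

Introduce a new parameter vector $\sigma\in\mathbb R^r$. Fix $i$, write $\pi=A_i\lambda$, and let $\pi_*$ be its entry at the merged coordinate. Define $A_i'(\lambda,\sigma)$ by replacing that entry with the pair $(\sigma_i,\pi_*-\sigma_i)$. The sets $F_i'$ and maps $A_i'$ form a system of rank $2r$.

We use the entropy inequality that also underlies variational marginal MAP (Liu and Ihler, 2013). For $0<\alpha<1$, with $H$ the binary entropy in nats,

$$\ln(e^a+e^{a'})\ge\alpha a+(1-\alpha)a'+H(\alpha).\tag{4}$$

Equality holds exactly when $\alpha=e^a/(e^a+e^{a'})$.

Take an outcome with witness $\lambda$. Choose $y_i'\in F_i'$ with $\mu_i(y_i')=y_i$. Let $\alpha$ make (4) tight at the two merged coordinates of $y_i'$, and put $\sigma_i=\alpha\pi_*$. Then $\pi'=A_i'(\lambda,\sigma)$ is positive.

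Suppose that $z\in F_i'$ satisfies $\langle\pi',z\rangle\ge\langle\pi',y_i'\rangle$. Then

$$\langle\pi,\mu_i(z)\rangle\ \ge\ \langle\pi',z\rangle+\pi_*H(\alpha)\ \ge\ \langle\pi',y_i'\rangle+\pi_*H(\alpha)\ =\ \langle\pi,y_i\rangle.$$

Uniqueness of $y_i$ forces $\mu_i(z)=y_i$, and so (4) is tight at $z$ as well. The exponentials of the two merged coordinates then have the same sum and the same ratio in $z$ as in $y_i'$. Hence $z=y_i'$.

Therefore $(y_i')_i$ is an outcome of the new system, and it determines $(y_i)_i$. We obtain

$$G(r,0,t)\le G(2r,D,t-1).\tag{5}$$

Combining (3) and (5) gives $G(r,D,t)\le8^{D(r+2r+\dots+2^tr)}$. Apply this with $r=j$ to the single set $F$ and the identity map. ∎

## B The Reduction

We prove Proposition 3. The query variables are arranged in *cells*, which are the nodes of a rooted forest. Each cell $v$ holds $cb$ ordered bits, divided into $c$ groups of $b$ bits. The value of $c$ is chosen below. These bits encode a *digit* $d_v\in\{0,\dots,A-1\}$, where $A=2^{cb}$. The bits of a parent count as earlier than those of its children.

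A *linear function* is a sum $\ell=\sum_i\ell_i(x_i)$ of functions of single bits. A *local function* is a sum of terms, each depending on at most two bits that lie in the same cell or in adjacent cells. It has *class $p$* if the earlier bit of every two-bit term belongs to group $p$ of its cell. Every local function is a sum of $c$ local functions, one of each class.

### B.1 Forcing Copies to Agree

A *binomial tree of level $j$* has a root of level $j$, whose children are the roots of binomial trees of levels $1,\dots,j-1$. It has $2^{j-1}$ cells. A *register* is a disjoint union of binomial trees whose largest level is $m$. It is *synchronized* if any two of its cells with the same level hold the same digit.

**Lemma 4.** *For a register and an integer $\Gamma\geq1$, one can compute in polynomial time a linear function $\ell$ and a local function $f$, with rational coefficients, such that $\Psi=\ell^2+f$ is $0$ on synchronized assignments and at most $-\Gamma$ on all others.*

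*Proof.* Let the register have $\nu$ cells. Write $\operatorname{avg}_j$ for the average over its cells $v$ of level $j$. Let $\bar d_j$ and $\operatorname{Var}_j$ be the mean and variance of their digits, and let $v[i]$ be the child of level $i$ of $v$ in its binomial tree. With $\eta=1/(4\nu m^2A^2)$, put

$$\ell=\sum_j\eta^j\bar d_j,\qquad f=-\sum_j\eta^{2j}\operatorname{avg}_jd_v^2-2\sum_{i<j}\eta^{i+j}\operatorname{avg}_jd_vd_{v[i]}.$$

Expanding the digits into bits shows that $\ell$ is linear and $f$ is local. Moreover,

$$\Psi=-\sum_j\eta^{2j}\operatorname{Var}_j+2\sum_{i<j}\eta^{i+j}\operatorname{avg}_j\big[d_v(\bar d_i-d_{v[i]})\big].$$

This vanishes on synchronized assignments.

Otherwise, let $i_0$ be the least level whose digits are not all equal. Since digits are integers, $\operatorname{Var}_{i_0}\ge1/(2\nu)$. The cross terms with $i<i_0$ vanish, and the others total at most $m^2A^2\eta^{2i_0+1}$. Hence

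$$\Psi\le-\frac{\eta^{2i_0}}{4\nu}\le-\frac{\eta^{2m}}{4\nu}.$$

To finish, multiply $\ell$ by $2\nu\Gamma\eta^{-m}$, and $f$ by the square of this number. ∎

### B.2 Deterministic Components

We build one vtree for the whole forest. The part for a cell splits off the bits of that cell one at a time, in order, and then joins the parts for its children. The trees of the forest may be joined in any way.

For a linear $\ell$, a local $f$, and a small rational $\varepsilon>0$, define

$$E[\ell,f]=\prod_i\Big(1+\varepsilon\ell_i+\tfrac12\varepsilon^2\ell_i^2\Big)\prod_{\text{terms }\varphi\text{ of }f}\big(1+\varepsilon^2\varphi\big).$$

As a polynomial in $\varepsilon$,

$$E[\ell,f]=1+\varepsilon\ell+\varepsilon^2\big(\tfrac12\ell^2+f\big)+O(\varepsilon^3).\tag{6}$$

**Lemma 5.** *If $f$ has class $p$ and all factors are positive, then $E[\ell,f]$ has a deterministic circuit of width at most $4^b$ on this vtree. The same holds after multiplying by positive single-bit factors.*

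*Proof.* Attach each factor to the later of its bits, or to its only bit. For a vtree node, consider the product of the factors attached to the bits in its scope.

Suppose the scope consists of the remaining bits of a cell $v$ and all descendants of $v$. Outside the scope, the product depends only on the group-$p$ bits of $v$ and of its parent. Use one unit for each assignment to these at most $2b$ bits. The unit branches on the next bit, using indicator leaves, and the factors attached to that bit give its parameters. It is thus deterministic. If the scope is a single bit, the unit is a leaf.

At a vtree node that joins subtrees of the forest, the product factorizes. It depends on at most $b$ outside bits, so at most $2^b$ units with one edge each suffice. ∎

In both constructions below, the circuit has the form

$$\mathcal C=1+\omega\varepsilon^2\Phi+\varepsilon^3R,\tag{7}$$

where $\omega\ge1/k$ is a constant. The function $\Phi$ takes only the value $0$ and values at most $-1$. It attains $0$ exactly when the Partition instance has a solution.

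For $\varepsilon\le1$, we can bound $|R|$ by evaluating the defining expression of $\mathcal C$ at $\varepsilon=1$, with every term replaced by its maximum absolute value. This bound has polynomially many bits. So we can choose $\varepsilon$, with polynomially many bits, such that all factors are positive and $\varepsilon|R|<\omega/2$ everywhere.

With this choice, if $\Phi$ attains $0$, it does so at every maximizer of $\mathcal C$. Evaluating $\Phi$ at a marginal MAP state therefore decides Partition. It remains to construct circuits satisfying (7).

### B.3 Mixtures: Proof of Proposition 3(b)

Set $c=\lfloor k/2\rfloor$ and use $c$ registers. A *name* is a pair $(s,j)$ consisting of a register and a level. For each ordered pair of names $(s,j),(s',j')$, add a fresh binomial tree of level $j$ to register $s$ and a fresh one of level $j'$ to register $s'$. Make the second root an extra child of the first. The forest has at most $(cm)^22^m$ cells.

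When all registers are synchronized, they hold $c^2bm$ independent bits. Use these as the signs of the Partition integers, padding the instance with zeros, and let $Z$ be the signed sum. Each term of $Z^2$ involves two names, and these occur on some pair of adjacent cells. Hence there is a local function $S$ that equals $Z^2$ whenever all registers are synchronized.

Take $\Psi_s=\ell_s^2+f_s$ from Lemma 4 for each register, with $\Gamma\ge1+\max|S|$, and put

$$\Phi=\sum_{s=1}^c\Psi_s-S.$$

Then $\Phi=-Z^2$ on synchronized assignments, and $\Phi\le-1$ on all others.

Write $\sum_sf_s-S=f^{(1)}+\dots+f^{(c)}$, where $f^{(p)}$ has class $p$, and define

$$\mathcal C=\frac1{2c}\sum_{s=1}^c\Big(E[\ell_s,f^{(s)}]+E[-\ell_s,0]\Big).$$

By (6), this satisfies (7) with $\omega=1/(2c)$. By Lemma 5, it is a sum of $2c\le k$ deterministic circuits of width at most $4^b$ on a common vtree. The construction takes time polynomial in the input length and in $2^{k+m+b}$. ∎

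### B.4 Nested Mixtures: Proof of Proposition 3(a)

Set $c=k-1$ and use $M=2^{k-2}$ registers, each a single binomial tree of level $m$. Join them in the vtree by a complete binary tree. Call the nodes of this tree *gates*. A gate $g$ has depth $t(g)\in\{0,\dots,k-2\}$, and the gates of depth $k-2$ correspond to the registers.

**The objective.** Synchronized registers hold $Mcbm$ independent bits, which again serve as the signs. Let $z_s$ be the signed sum of the integers assigned to register $s$, read from one designated cell of each level. This is a linear function. Put $Z=\sum_sz_s$.

Any two distinct levels occur on adjacent cells of a binomial tree. So there is a local function $S_s$ on register $s$ that equals $z_s^2$ when the register is synchronized.

For an inner gate $g$, let $\Delta_g$ be the sum of the $z_s$ below its left child minus the sum below its right child. Applying $(a+a')^2+(a-a')^2=2a^2+2a'^2$ at every inner gate gives Parseval's identity for the Haar basis:

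$$\sum_{g\text{ inner}}2^{t(g)}\Delta_g^2=M\sum_sz_s^2-Z^2.\tag{8}$$

Take $\Psi_s=\ell_s^2+f_s$ from Lemma 4. Set $\ell_g=2^{t(g)}\Delta_g$ at inner gates, and $\ell_g=\ell_s$ at the gate of register $s$.

For each $s$, split $f_s/M-MS_s$ into its $k-1$ classes. Multiply the part of class $t+1$ by $2^t$, and give it to the gate of depth $t$ on the path to register $s$. Let $\tilde f_g$ be the total received by gate $g$. It has class $t(g)+1$ and depends only on variables below $g$. By (8),

$$\Phi:=\sum_g2^{-t(g)}\big(\ell_g^2+\tilde f_g\big)=\frac1M\sum_s\Psi_s+M\sum_s\big(z_s^2-S_s\big)-Z^2.$$

Choose $\Gamma$, with polynomially many bits, so that $\Gamma/M\ge1+M\sum_s\max|z_s^2-S_s|$. Then $\Phi=-Z^2$ on synchronized assignments, and $\Phi\le-1$ on all others.

**The circuit.** Define recursively

$$\mathcal C_g=\tfrac12E[\ell_g,\tilde f_g]+\tfrac12E[-\ell_g,0]\prod_{g'\text{ child of }g}\mathcal C_{g'},$$

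where the empty product is 1. By (6) and induction, $\mathcal C_g=1+\varepsilon^2\Phi_g+O(\varepsilon^3)$, with

$$\Phi_g=\tfrac12\Big(\ell_g^2+\tilde f_g+\sum_{g'\text{ child of }g}\Phi_{g'}\Big).$$

At the root this gives (7) with $\omega=1/2$.

It remains to bound the width and the multiplicity. The function $E[-\ell_g,0]$ is a product of single-bit factors, so it can be distributed over the children of $g$. Let $J_g$ be the product of the factors that $g$ receives in this way from its proper ancestors, and put $\mathcal C'_g=J_g\mathcal C_g$. Then

$$\mathcal C'_g=\begin{cases}\tfrac12J_gE[\ell_g,\tilde f_g]+\tfrac12\,\mathcal C'_{g'}\,\mathcal C'_{g''}&\text{if $g$ has children }g',g'',\\[3pt]\tfrac12J_gE[\ell_g,\tilde f_g]+\tfrac12J_gE[-\ell_g,0]&\text{if $g$ is a register.}\end{cases}$$

By Lemma 5, each term of the form $J_gE[\cdot,\cdot]$ is a deterministic component of width at most $4^b$. Every variable lies in exactly $k$ of these components: one for each of the $k-2$ inner gates above it, and two for its register.

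An active path to a variable enters one of these $k$ components and is then unique. The multiplicity is therefore at most $k$. Each vtree node has at most $k4^b+1\le2k4^b$ units. There are $2^{k+m-3}(k-1)b$ variables, and the construction takes time polynomial in the input length and in $2^{k+m+b}$. ∎
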